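\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\let\epsilon\varepsilon

\title{Shrinking Targets and the Rate of Convergence\\ of the Ergodic Approach to Convex Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the choice of a measure preserving transformation affects the rate of convergence when the constraints of a convex robust problem in $\R^d$ are sampled along an orbit.

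Our main theorem holds for every sampling process. The probability that the sampled optimal value falls below the $\epsilon$-chance constrained value is at most $\exp(O(d\log^3 2d))$ times the largest probability of missing one fixed set of measure almost $\epsilon$. The theorem assumes no independence, mixing, smoothness or finite VC dimension. The missing probability is attained already in dimension one, and the exponent is optimal up to the logarithmic factor. We deduce sample sizes nearly linear in $d$ for Markov chains with a spectral gap and, for convex-concave constraints, for orbits of the doubling map. Under pairwise independence we show that the worst failure probability has exact order $\min\{1,d^2/(n\epsilon)\}$. These rates hold although the sampled minimizers may violate almost every constraint.

\medskip\noindent\textbf{Keywords:} robust optimization, scenario approach, ergodic transformations, shrinking targets, Helly-type theorems.

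\noindent\textbf{MSC:} 90C15, 90C25, 90C34, 37A50, 52A35.
\end{abstract}

\section{Introduction}

A convex robust optimization problem asks for the best decision that is admissible under almost every value of an uncertain parameter:
\begin{equation}\label{R}\tag{$\mathcal R$}
\min g(x)\quad\text{s.t.}\quad x\in M(\xi)\ \text{ for $\PP$-almost every }\xi\in\Xi .
\end{equation}
Here $(\Xi,\mathcal A,\PP)$ is a probability space, $M:\Xi\rightrightarrows\R^d$ is measurable with closed convex values, and $g:\R^d\to\R\cup\{+\infty\}$ is convex and lower semicontinuous. In practice one keeps finitely many constraints and solves
\begin{equation}\label{En}\tag{$\mathcal E_n$}
\min g(x)\quad\text{s.t.}\quad x\in E_n:=M(\xi_1)\cap\dots\cap M(\xi_n).
\end{equation}
Let $v$ and $v_n$ be the values of these problems. Their distance is naturally measured through the violation probability and the chance constrained value,
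\[
V(x):=\PP(x\notin M(\xi)),\qquad J(\epsilon):=\inf\{g(x):V(x)\le\epsilon\},\qquad J(0)=v .
\]

In the \emph{scenario approach} the $\xi_k$ are independent. Then $n=O((d+\log(1/\beta))/\epsilon)$ samples give a minimizer with $V\le\epsilon$, and hence $v_n\ge J(\epsilon)$, with probability $1-\beta$ \cite{CC,CG}. Estimates of $v-J(\epsilon)$ turn this into a rate of convergence \cite{MSL}. In the \emph{ergodic approach} one takes $\xi_k=T^k(\xi)$ for an ergodic measure preserving transformation $T$. P\'erez-Aros \cite{PA} proved that this method is consistent (see also \cite{HSC}) and asked how the rate of convergence depends on $T$.

The tools we know of do not reach this question. Scenario theory uses exchangeability. Results for dependent data assume approximate independence, such as finite-range dependence \cite{ZRH} or $\beta$-mixing \cite{Yu}, whereas one point of an orbit determines all later ones. The uniform ergodic theorem of \cite{AN} gives no rate and requires finite VC dimension, which fails already for convex constraints in the plane. Mesh-size estimates \cite{Still} require regularity in $\xi$ and a sample that is close to every point of $\Xi$.

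We answer the question for convex problems. Let $h_n(\epsilon)$ be the supremum of the probability that $\xi_1,\dots,\xi_n$ all miss $A$, over the fixed sets $A=\{\xi:M(\xi)\cap Z=\emptyset\}$, $Z$ compact, with $\PP(A)>\epsilon$. Estimating such probabilities is a \emph{shrinking target} problem \cite{HV}. Theorem \ref{main} and Corollary \ref{rates} give, for every sampling process and every $\gamma\in(0,1)$,
\begin{equation}\label{intro}
\operatorname{Prob}\big(v_n<J(\epsilon)\big)\le \exp\big(C\gamma^{-2}d\log^3(2d)\big)\,h_n\big((1-\gamma)\epsilon\big),
\end{equation}
with $C$ universal, together with a corresponding bound for the minimizers. Conversely, for each target $A$ there is a one-dimensional problem that fails exactly when $A$ is missed. Thus the worst-case rate of a transformation is its shrinking target rate, up to a factor that does not depend on $n$ or $\epsilon$ and the loss $1-\gamma$. Theorem \ref{variance} is a second bound, polynomial in $d$, which needs only pair correlations and is sharp up to a universal constant.

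It is not possible to prove \eqref{intro} through the feasibility of the sampled minimizer $x_n$, as one does for independent samples. For every ergodic transformation of $[0,1]$ we construct a smooth planar convex problem with $V(x_n)=1$ for all large $n$. We use instead a geometric statement, Proposition \ref{geo}. If a random convex set misses each point with probability at least $\epsilon$, then, for any prescribed measure $\nu$, it misses a whole set of $\nu$-measure $\exp(-O(d\log^32d))$ with probability almost $\epsilon$.

A qualitative form of this statement, with a loss of a factor $d+1$ in $\epsilon$, is implicit in Tancer's use of Pach's selection theorem \cite{Tancer}. For half-spaces it is closely related to the container lemma of Braverman, Kol, Moran and Saxena \cite{BKMS}, which we use in the last step. Our main task is to pass from convex sets to half-spaces at nearly linear cost. We combine Forster's rescaling \cite{Forster} with an entropy-penalized variational argument and a Poisson version of Maurey's random sparsification. The idea of paying about $k$ units in Forster position to settle a fraction $k/d$ of the signs is due to Hopkins, Kane, Lovett and Mahajan \cite{HKLM}, who used it for point location. Forster's rescaling has also been used to construct centerpoints \cite{Center}.

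Section \ref{prelim} fixes notation and collects three lemmas. Section \ref{secmain} proves the main results. Section \ref{appl} applies them to specific samplers and shows how restarts restore feasibility. Section \ref{examples} contains the examples that establish sharpness, and Section \ref{concl} lists open questions.

\section{Notation and Preliminaries}\label{prelim}

We put $D:=d+1$. The letters $C,c$ denote positive universal constants that may change between occurrences. A \emph{sampler} is a sequence $(\xi_k)_{k\ge1}$ of $\Xi$-valued random elements on a probability space $(\Omega,\mathcal F,\QQ)$, each with law $\PP$. Nothing is assumed about their joint law. The ergodic approach corresponds to $(\Omega,\QQ)=(\Xi,\PP)$ and $\xi_k=T^k$. The multifunction $E_n$ is measurable \cite[Chapter 14]{RW}.

A \emph{target} of $M$ is a set $A_Z:=\{\xi:M(\xi)\cap Z=\emptyset\}$ with $Z\subseteq\R^d$ nonempty and compact. With the convention $\sup\emptyset=0$, we define
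\[
h_n(\epsilon):=\sup\big\{\QQ(\xi_1\notin A,\dots,\xi_n\notin A): A\text{ is a target},\ \PP(A)>\epsilon\big\}.
\]

We write $\KL(\rho\,|\,\nu)=\sum_x\rho(x)\log(\rho(x)/\nu(x))$. Suppose that $\mathbf x$ has law $\rho$ on a finite set, that $W$ is a discrete random variable, and that $\rho_W$ is the conditional law of $\mathbf x$ given $W$. Then $\EE\rho_W=\rho$, and the mutual information is $I(\mathbf x;W)=\EE\KL(\rho_W\,|\,\rho)$. For probabilities $\nu,\Pi$ and a set $S$ we have the standard relations \cite{CT}
\begin{align}
\EE\KL(\rho_W\,|\,\nu)&=\KL(\rho\,|\,\nu)+I(\mathbf x;W),\label{E1}\\
I(\mathbf x;W)&\le\textstyle\sum_x\rho(x)\KL\big(\mathrm{law}(W\mid \mathbf x=x)\,\big|\,\Pi\big),\label{E2}\\
\rho(S)\log(1/\nu(S))&\le\KL(\rho\,|\,\nu)+\log2.\label{E3}
\end{align}

The first two lemmas are essentially known, and we prove them in the form we need. The first is a version of Forster's theorem \cite{Forster} and of the reweighting lemma of \cite{CLMMPS}.

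\begin{lemma}\label{weights}
Let $\rho$ be a probability on a finite set $X\subseteq\R^d$. There is $w:X\to[0,1]$ with $\int w\,d\rho>0$ such that
\[
\max_X\,(w\ell)^2\le D\int(w\ell)^2d\rho\qquad\text{for every affine function }\ell .
\]
\end{lemma}

\begin{proof}
We set $w=0$ outside the support of $\rho$, so we may assume that the support is $X$. Write $\hat x=(1,x)\in\R^D$. For $\eta>0$ and $w\in[0,1]^X$, let
\[
\Sigma_w=\eta I+\int w(x)^2\hat x\hat x^\top d\rho,\qquad t_w(x)=w(x)^2\,\hat x^\top\Sigma_w^{-1}\hat x .
\]
The set of $w$ with $t_w\le D$ on $X$ is compact and contains $0$. Choose $w$ in it that maximizes $\sum_xw(x)$. Since $\int t_w\,d\rho=\operatorname{tr}(I-\eta\Sigma_w^{-1})<D$, some $x_0$ has $t_w(x_0)<D$. Increasing $w(x_0)$ does not increase $t_w$ at any other point, so maximality forces $w(x_0)=1$. By Cauchy--Schwarz, $w(x)^2\langle\theta,\hat x\rangle^2\le D\,\theta^\top\Sigma_w\theta$ for all $x$ and $\theta$. Any cluster point of these $w$ as $\eta\downarrow0$ has maximum $1$ and satisfies the claim.
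\end{proof}

We call $o:=\int xw(x)\,d\rho/\int w\,d\rho\in\conv X$ a \emph{center} of $\rho$. If $Y\subseteq X$ and $o\notin\conv Y$, there is an affine $\ell_Y$ with $\ell_Y(o)>0$ and $\ell_Y\le0$ on $Y$. The function $f_Y:=w\ell_Y$ then satisfies
\begin{equation}\label{fY}
f_Y\le0\text{ on }Y,\qquad \int f_Y\,d\rho>0,\qquad \max_X f_Y^2\le D\int f_Y^2\,d\rho .
\end{equation}

The second lemma is a dual, weighted form of \cite[Theorem 2.6]{BKMS}, and the proof is theirs.

\begin{lemma}\label{containers}
Let $X\subseteq\R^d$ be finite, let $\sigma$ be a finitely supported probability on affine functions, and let $\gamma\in(0,1)$. Then $X$ is a union of at most $(D/\gamma)^{CD}$ sets $Z$ such that
\[
\sigma(\ell>0\text{ on }Z)\ge\sigma(\ell(x)>0)-\gamma\qquad\text{for all }x\in Z .
\]
\end{lemma}

\begin{proof}
Scale the functions so that their positive values on $X$ are at least $1$. The sets $U(x,z)=\{\ell:\ell(x)\ge1>\ell(z)\}$, for $x,z\in\R^d$, are intersections of two half-spaces of $\R^D$, so they form a class of VC dimension $O(D)$. By the $\epsilon$-net theorem \cite{HW}, some set $\mathcal N$ of $N\le(D/\gamma)^C$ affine functions meets every $U(x,z)$ of $\sigma$-measure greater than $\gamma/D$.

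Group the points $x\in X$ according to $\mathcal N_x=\{\ell\in\mathcal N:\ell(x)\ge1\}$. By Sauer's lemma there are at most $(N+1)^{D+1}$ groups. Fix a simplex $\Delta\supseteq X$. The group of $x$ lies in the polytope $\{z\in\Delta:\ell(z)\ge1\text{ for all }\ell\in\mathcal N_x\}$, which has at most $N+D$ facets. Coning from a vertex over the facets, inductively, covers this polytope by at most $(N+D)^d$ simplices contained in it. Let the sets $Z$ be the intersections of each group with its simplices.

If $x\in Z$ and $z$ is one of the at most $D$ vertices of the corresponding simplex, then $U(x,z)$ misses $\mathcal N$ and so has measure at most $\gamma/D$. A function with $\ell(x)>0$ that belongs to none of these sets is at least $1$ on the simplex.
\end{proof}

The third lemma reduces our problem to finite sets.

\begin{lemma}\label{discrete}
Let $L\subseteq\R^d$ be nonempty, compact and convex, with $V>\epsilon$ on $L$, and let $\Omega_0=\{E_n\cap L\ne\emptyset\}$. There are $\delta>0$, $\epsilon'>\epsilon$, a finite set $X\subseteq L$ and a measurable $\bar x:\Omega_0\to X$ such that $Y(\xi):=\{x\in X:\dist(x,M(\xi))\le\delta\}$ has the following properties:
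\begin{enumerate}[label=\alph*)]
\item $\bar x\in Y(\xi_k)$ on $\Omega_0$, for $k=1,\dots,n$;
\item $\PP(o\notin\conv Y(\xi))\ge\epsilon'$ for every $o\in\conv X$;
\item $\{\xi:Y(\xi)\cap Z=\emptyset\}$ is a target for every nonempty $Z\subseteq X$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sets $\{x:\PP(\dist(x,M(\xi))>\delta)>\epsilon\}$ are open by Fatou's lemma. They increase as $\delta\downarrow0$ and cover $L$, so one of them contains $L$. For this $\delta$, let $X$ be a finite $\delta$-net of $L$, and let $\bar x$ be the first point of $X$ within distance $\delta$ of $E_n$. This gives a). By convexity, every point of $\conv Y(\xi)$ is within $\delta$ of $M(\xi)$. Hence the probabilities in b) exceed $\epsilon$, and they take finitely many values. The set in c) is $A_{Z+\delta\mathbb B}$, where $\mathbb B$ is the closed unit ball.
\end{proof}

\section{Rate of Convergence of the Approach to Robust Optimization Problems}\label{secmain}

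We begin with the finite setting. Fix a finite set $X\subseteq\R^d$ and $\gamma\in(0,1/4)$. A \emph{cap} is a set $\{x\in X:\ell(x)>0\}$ with $\ell$ affine. For $Y\subseteq X$ and a probability $\rho$ on $X$, define
\[
\psi_Y(\rho):=\max_{H\text{ a cap},\ H\cap Y=\emptyset}\Big(1-\frac{\rho(X\setminus H)}{\gamma}\Big)^+ .
\]
This is a continuous convex function of $\rho$ with values in $[0,1]$. It is positive exactly when one half-space separates more than $1-\gamma$ of the mass of $\rho$ from $Y$. The next lemma shows that such separation can be obtained by conditioning, at an information cost nearly linear in $d$ per unit gained.

\begin{lemma}\label{step}
Let $o$ be a center of $\rho$, and let $\sigma$ be a probability on the sets $Y\subseteq X$ with $o\notin\conv Y$. There are $p>0$ and a pair $(\mathbf x,W)$, with $\mathbf x$ of law $\rho$ and $W$ discrete, such that
\[
\sum_Y\sigma(Y)\,\EE\psi_Y(\rho_W)\ge\frac p2,\qquad I(\mathbf x;W)\le128\,\gamma^{-1}D\log^3(4D)\,p .
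\]
\end{lemma}

\begin{proof}
All sums run over the support of $\sigma$. Take $f_Y=w\ell_Y$ as in \eqref{fY}, scaled so that $\int|f_Y|\,d\rho=1$. Then $\int f_Y^+d\rho\ge1/2$. Also $\max f_Y^2\le D\max|f_Y|$, so $|f_Y|\le D$. Let $p(a)=\sum_Y\sigma(Y)\rho(f_Y>a)$. We have
\[
\int_{1/4}^Dp(a)\,da\ge\frac12-\frac14=\int_{1/4}^D\frac{da}{4a\log(4D)} .
\]
We can therefore fix $a>0$ such that $p:=p(a)$ satisfies $ap\ge1/(4\log(4D))$. Put
\begin{equation}\label{s}
s:=\frac{8D}{\gamma pa^2}\le128\,\gamma^{-1}D\log^2(4D)\,p .
\end{equation}
Given $\mathbf x=x$, let $W=(N_Y^+,N_Y^-)_Y$ consist of independent Poisson variables with means $s\sigma(Y)f_Y^\pm(x)$.

\emph{The information.} Apply \eqref{E2} with $\Pi$ the product of Poisson laws with means $s\sigma(Y)/2$. The relative entropy of a Poisson law of mean $t$ with respect to one of mean $t'$ is $t\log(t/t')-t+t'$. Hence
\[
I(\mathbf x;W)\le s\sum_Y\sigma(Y)\int\big(|f_Y|\log(2|f_Y|)-|f_Y|+1\big)d\rho\le s\log(2D).
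\]
Together with \eqref{s}, this gives the second assertion.

\emph{An estimator.} The number $f_Y(x)$ is linear in the $D$ coefficients of $\ell_Y$. So the functions $Y\mapsto f_Y(x)$, $x\in X$, span a subspace of $L^2(\sigma)$ of dimension at most $D$. The kernel $K$ of the orthogonal projection onto it satisfies
\[
f_Y(x)=\sum_{Y'}\sigma(Y')K(Y,Y')f_{Y'}(x),\qquad \sum_{Y,Y'}\sigma(Y)\sigma(Y')K(Y,Y')^2\le D .
\]
Define $\hat f_Y:=s^{-1}\sum_{Y'}K(Y,Y')(N^+_{Y'}-N^-_{Y'})$, a function of $W$. Given $\mathbf x=x$, it has mean $f_Y(x)$ and variance $s^{-1}\sum_{Y'}\sigma(Y')K(Y,Y')^2|f_{Y'}(x)|$. Since $\int|f_{Y'}|\,d\rho=1$,
\begin{equation}\label{mse}
\sum_Y\sigma(Y)\,\EE\big(\hat f_Y-f_Y(\mathbf x)\big)^2\le D/s .
\end{equation}

\emph{The gain.} The cap $H_Y=\{x\in X:\ell_Y(x)>0\}$ is disjoint from $Y$. Consider the events $G_Y=\{\hat f_Y>a/2\}$ and $F_Y=\{|\hat f_Y-f_Y(\mathbf x)|\ge a/2\}$. As $G_Y$ is determined by $W$,
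\[
\EE\psi_Y(\rho_W)\ge\EE\Big[\mathbf 1_{G_Y}\Big(1-\frac{\rho_W(X\setminus H_Y)}\gamma\Big)\Big]=\Pr(G_Y)-\frac1\gamma\Pr(G_Y,\ \mathbf x\notin H_Y).
\]
If $f_Y(\mathbf x)>a$ and $G_Y$ fails, then $F_Y$ holds and $\mathbf x\in H_Y$. If $G_Y$ holds and $\mathbf x\notin H_Y$, then $f_Y(\mathbf x)\le0$, so $F_Y$ holds again. Therefore $\EE\psi_Y(\rho_W)\ge\rho(f_Y>a)-\Pr(F_Y)/\gamma$. By Chebyshev's inequality and \eqref{mse}, the average over $\sigma$ is at least $p-4D/(\gamma sa^2)=p/2$.
\end{proof}

We can now prove the geometric statement announced in the introduction.

\begin{proposition}\label{geo}
Let $\mu$ be a probability on the subsets $Y$ of $X$ such that $\mu(o\notin\conv Y)\ge\epsilon>0$ for every $o\in\conv X$. For every probability $\nu$ on $X$ there is $Z\subseteq X$ with
\[
\nu(Z)\ge\exp\big(-C\gamma^{-2}d\log^3(2d)\big),\qquad \mu(Y\cap Z=\emptyset)\ge(1-4\gamma)\epsilon .
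\]
\end{proposition}

\begin{proof}
Put $\Lambda=257\gamma^{-2}D\log^3(4D)$ and
\[
\Psi(\rho):=\max\Big\{\sum_Y\tau(Y)\psi_Y(\rho):\ 0\le\tau\le\mu/\epsilon,\ \sum_Y\tau(Y)\le1\Big\}\in[0,1].
\]
Let $\rho$ maximize the continuous function $\Lambda\Psi(\cdot)-\KL(\cdot\,|\,\nu)$ over the probabilities on the support of $\nu$. Comparison with $\nu$ gives $\KL(\rho\,|\,\nu)\le\Lambda$. Let $\mathcal S=\{Y:\psi_Y(\rho)>0\}$. We claim that
\begin{equation}\label{claim}
\mu(\mathcal S)\ge(1-\gamma)\epsilon .
\end{equation}

Suppose not, and let $o$ be a center of $\rho$. The family $\mathcal T=\{Y\notin\mathcal S:o\notin\conv Y\}$ has $\mu(\mathcal T)>\gamma\epsilon$. Apply Lemma \ref{step} with $\sigma=\mu(\cdot\mid\mathcal T)$. Since $\gamma\sigma\le\mu/\epsilon$ and $\mathcal S\cap\mathcal T=\emptyset$, the weights $\tau=\mathbf 1_{\mathcal S}\,\mu/\epsilon+\gamma\sigma$ are admissible in the definition of $\Psi$. Jensen's inequality gives
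\[
\EE\Psi(\rho_W)\ge\sum_{Y\in\mathcal S}\frac{\mu(Y)}\epsilon\psi_Y(\rho)+\frac{\gamma p}2\ge\Psi(\rho)+\frac{\gamma p}2 .
\]
The last step uses that $\psi_Y(\rho)=0$ outside $\mathcal S$. By \eqref{E1}, replacing $\rho$ with $\rho_W$ increases the maximized function, on average, by at least
\[
\Lambda\gamma p/2-128\gamma^{-1}D\log^3(4D)\,p>0 .
\]
This contradicts the choice of $\rho$ and proves \eqref{claim}.

For each $Y\in\mathcal S$ choose a cap $H_Y$ disjoint from $Y$ with $\rho(H_Y)>1-\gamma$. Let $\sigma'=\mu(\cdot\mid\mathcal S)$ and
\[
X'=\{x\in X:\sigma'(x\in H_Y)\ge1-2\gamma\}.
\]
Markov's inequality gives $\rho(X')\ge1/2$, and then \eqref{E3} gives $\nu(X')\ge e^{-2\Lambda}/4$. Apply Lemma \ref{containers} to $X'$ and to affine functions defining the $H_Y$, weighted by $\sigma'$. We obtain $Z\subseteq X'$ with
\[
\nu(Z)\ge\tfrac14e^{-2\Lambda}(D/\gamma)^{-CD},\qquad\sigma'(Z\subseteq H_Y)\ge1-3\gamma .
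\]
By \eqref{claim}, $\mu(Y\cap Z=\emptyset)\ge(1-3\gamma)(1-\gamma)\epsilon\ge(1-4\gamma)\epsilon$.
\end{proof}

The following is our main result.

\begin{theorem}\label{main}
Let $\epsilon>0$ and let $L\subseteq\R^d$ be a closed convex set on which $V>\epsilon$. For every sampler, every $n\ge1$ and every $\gamma\in(0,1)$,
\[
\QQ(E_n\cap L\ne\emptyset)\le\exp\big(C\gamma^{-2}d\log^3(2d)\big)\;h_n\big((1-\gamma)\epsilon\big).
\]
\end{theorem}

\begin{proof}
By intersecting $L$ with increasing balls, we may assume that it is compact. We may also assume that $\beta:=\QQ(E_n\cap L\neq\emptyset)>0$. In the notation of Lemma \ref{discrete}, let $\mu$ be the law of $Y(\xi)$ under $\PP$, and let $\nu$ be the law of $\bar x$ conditional on $\Omega_0$. By property b), Proposition \ref{geo} applies with $\epsilon'$ and $\gamma/4$ and yields a set $Z$.

By property c), $A=\{\xi:Y(\xi)\cap Z=\emptyset\}$ is a target, and $\PP(A)\ge(1-\gamma)\epsilon'>(1-\gamma)\epsilon$. By property a), none of $\xi_1,\dots,\xi_n$ lies in $A$ on the event $\Omega_0\cap\{\bar x\in Z\}$. Hence $\beta\,\nu(Z)\le h_n((1-\gamma)\epsilon)$.
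\end{proof}

Theorem \ref{main} is most effective when $h_n$ decays exponentially. When only pair correlations are known, the next result has a better dependence on $d$.

\begin{theorem}\label{variance}
Suppose that $\operatorname{Var}\big(\sum_{k\le n}f(\xi_k)\big)\le\kappa n\int f^2d\PP$ for every bounded measurable $f$, as holds with $\kappa=1$ for a pairwise independent sampler. Then, for $L$ as in Theorem \ref{main},
\[
\QQ(E_n\cap L\ne\emptyset)\le\frac{4\kappa(d+1)^2}{n\epsilon}.
\]
\end{theorem}

\begin{proof}
Define $\beta$, $\bar x$ and $\nu$ as in the previous proof. Apply Lemma \ref{weights} to $\nu$ and let $o$ be the center. Let $e_1,\dots,e_j$ be an orthonormal basis of $\{w\ell:\ell\text{ affine}\}\subseteq L^2(\nu)$, and put $u=D^{-1/2}(e_1,\dots,e_j)$. Lemma \ref{weights} says that $|u|\le1$ on $X$.

If $o\notin\conv Y$, scale the function in \eqref{fY} so that $f_Y=\langle\theta_Y,u\rangle$ with $|\theta_Y|=1$. Then $|f_Y|\le1$ and $\int f_Y^2d\nu=1/D$, so
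\begin{equation}\label{quad}
f_Y+f_Y^2\le0\text{ on }Y,\qquad\int(f_Y+f_Y^2)\,d\nu\ge1/D .
\end{equation}
Let $B=\{\xi:o\notin\conv Y(\xi)\}$, so that $\PP(B)>\epsilon$. Put $G=(u,u\otimes u)$. Put $F(\xi)=(\theta_{Y(\xi)},\theta_{Y(\xi)}\otimes\theta_{Y(\xi)})$ on $B$ and $F=0$ elsewhere. Then $|G|^2\le2$ and $|F|^2=2\cdot\mathbf 1_B$.

By \eqref{quad}, we have $\langle F(\xi_k),G(\bar x)\rangle\le0$ on $\Omega_0$ for $k\le n$, whereas $\langle\int F\,d\PP,\int G\,d\nu\rangle\ge\PP(B)/D$. Cauchy--Schwarz and the variance hypothesis, applied to each coordinate of $F$, give
\[
\frac{\beta n\PP(B)}D\le\EE\Big[\mathbf 1_{\Omega_0}\Big\langle n\!\int\! F\,d\PP-\sum_{k\le n}F(\xi_k),\,G(\bar x)\Big\rangle\Big]\le\sqrt{2\beta}\,\sqrt{2\kappa n\PP(B)} .
\]
Thus $\beta\le4\kappa D^2/(n\PP(B))$.
\end{proof}

We now translate both theorems into statements about \eqref{R} and \eqref{En}.

\begin{corollary}\label{rates}
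Let $b_n(\epsilon)$ be the right-hand side in Theorem \ref{main}, or in Theorem \ref{variance} when it applies. Then:
\begin{enumerate}[label=\alph*)]
\item $\QQ(v_n<J(\epsilon))\le b_n(\epsilon)$.
\item $\QQ(v_n>J(\epsilon))\le n\epsilon$.
\item Suppose that $v$ is finite and that \eqref{R} has a unique minimizer $x^*$. Put
\[
r(\epsilon):=\sup\{\|x-x^*\|_\infty:V(x)\le\epsilon,\ g(x)\le v\}.
\]
Then $r(\epsilon)\to0$ as $\epsilon\downarrow0$. With probability at least $1-2d\,b_n(\epsilon)$, every minimizer $x_n$ of \eqref{En} satisfies $\|x_n-x^*\|_\infty\le r(\epsilon)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For a), take $L=\{g\le t\}$ with $t<J(\epsilon)$ and let $t\uparrow J(\epsilon)$. Part b) is the usual observation (cf.\ \cite{LA}) that a fixed $x$ with $V(x)\le\epsilon$ lies in $E_n$ with probability at least $1-n\epsilon$.

For c), the sets $\{V\le\epsilon,\ g\le v\}$ are closed, are star-shaped about $x^*$, and decrease to $\{x^*\}$. By compactness they eventually miss any given sphere around $x^*$, so $r(\epsilon)\to0$. Almost surely $x^*\in E_n$, and hence $g(x_n)\le v$. If $r(\epsilon)$ is finite, apply the theorems to the $2d$ sets $\{x:g(x)\le v,\ \pm(x-x^*)_i\ge t\}$ with $t>r(\epsilon)$, and let $t\downarrow r(\epsilon)$.
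\end{proof}

The functions $J$ and $r$ do not depend on the sampler. By part b), no sampler brings $v_n$ above $J(\beta/n)$ with probability greater than $\beta$. So a sampler that reaches $J(O(1/n))$ is optimal on that instance, up to a constant factor in $n$.

\section{Applications}\label{appl}

We first treat dependent scenarios with arbitrary convex constraints, then orbits in the index set of a semi-infinite problem, and finally feasibility.

\subsection{The Scenario Approach with Dependent Samples}

Consider a stationary Markov chain on an arbitrary state space, with transition operator $P$ on $L^2(\PP)$. We say that it has \emph{spectral gap} $\lambda\in(0,1]$ if $P$ has norm at most $1-\lambda$ on functions of mean zero. We assume neither reversibility nor Harris recurrence.

\begin{corollary}\label{markov}
For a chain with spectral gap $\lambda$, we have $v_n\ge J(\epsilon)$ with probability at least $1-\beta$ whenever
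\[
n\ge\frac{C}{\lambda\epsilon}\Big(d\log^3(2d)+\log\frac1\beta\Big).
\]
Moreover, for each $t>1$, almost surely $v_n\ge J\big(t\log\log n/(\lambda n)\big)$ for all large $n$.
\end{corollary}

\begin{proof}
We recall the classical hitting estimate for expander walks \cite{AKS}. Let $P_0$ be the projection onto the constants, so that $\|P-\lambda P_0\|\le1-\lambda$. Let $S$ be multiplication by $\mathbf 1_{A^c}$. Then $\|SPS\|\le\lambda\PP(A^c)+1-\lambda=1-\lambda\PP(A)$. The probability of missing $A$ is $\langle\mathbf 1_{A^c},(SPS)^{n-1}\mathbf 1_{A^c}\rangle\le e^{-\lambda n\PP(A)}$. Thus $h_n(\epsilon)\le e^{-\lambda n\epsilon}$, and the first claim is Corollary \ref{rates} a) with $\gamma=1/2$.

For the second, put $\epsilon_n=t\log\log n/(\lambda n)$. Choose $\gamma$ and $q>1$ with $(1-\gamma)t>q$, and let $n_j=\lceil q^j\rceil$. The probabilities $\QQ(v_{n_j}<J(\epsilon_{n_{j+1}}))$ are summable. The Borel--Cantelli lemma and the monotonicity of $v_n$ and $J$ finish the proof.
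\end{proof}

The optimal order in $n$ does not require mixing or positive entropy. For irrational $\alpha$, let $T(s,t)=(s+\alpha,t+s)$ on the torus $\mathbb T^2$ with Haar measure. This map is ergodic \cite{Fur} and has zero entropy. Let $\pi:\mathbb T\to\Xi$ send Haar measure to $\PP$; such a map exists whenever $\Xi$ is a standard Borel space. Let $\xi_k$ be the image under $\pi$ of the second coordinate of $T^k(s,t)$.

\begin{corollary}\label{skew}
For this sampler, every $d$ and every problem \eqref{R}, with probability at least $1-2\beta$,
\[
J\Big(\frac{4(d+1)^2}{\beta n}\Big)\le v_n\le J\Big(\frac\beta n\Big).
\]
\end{corollary}

\begin{proof}
We have $\xi_k=\pi\big(t+ks+\binom k2\alpha\big)$. For $k\ne l$, the map $(s,t)\mapsto(t+ks,t+ls)$ is a surjective endomorphism of $\mathbb T^2$, so it preserves Haar measure. The sampler is therefore pairwise independent, and Corollary \ref{rates} applies with $\kappa=1$.
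\end{proof}

\subsection{Application to Semi-Infinite Programming Problems}

Here $T$ acts on the index set itself, as in \cite{PA}. Let $\Xi=[0,1)^m$ with Lebesgue measure on the Borel sets, let $T(\xi)=2\xi\bmod1$, and let $\xi_k=T^k(\xi)$. Let $M(\xi)=\{x:\varphi(\xi,x)\le0\}$, where $\varphi$ is a normal integrand that is convex in $x$ and quasi-concave in each coordinate of $\xi$ separately. This includes concave, multi-affine and coordinatewise monotone dependence on $\xi$.

\begin{corollary}\label{doubling}
In this setting, $v_n\ge J(\epsilon)$ for a set of starting points of measure at least $1-\beta$ whenever
\[
n\ge\frac{C\log(2m)}{\epsilon}\Big(d\log^3(2d)+\log\frac1\beta\Big).
\]
\end{corollary}

\begin{proof}
A target $A=\bigcap_{x\in Z}\{\varphi(\cdot,x)>0\}$ meets every axis-parallel line in an interval. Let $a=\PP(A)>0$. For $i<j$, the law of $\xi_i$ given $\xi_j$ is uniform on a product grid of mesh $2^{i-j}$. Replacing the grid by Lebesgue measure in one coordinate changes the measure of $A$ by at most $2^{i-j}$. Hence
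\begin{equation}\label{grid}
|\PP(\xi_i\in A\mid\xi_j)-a|\le m2^{i-j}.
\end{equation}
Conditioning on $\xi_j$ is the same as conditioning on $\xi_j,\xi_{j+1},\dots$

Put $b=3+\log_2m$, $l=\lceil b/a\rceil$ and $q=\lceil\log_2(2m/a)\rceil$, so that $l+q\le3b/a$. Let $N$ count the visits to $A$ at times $1,\dots,l$, and let $\EE'$ denote expectation given $\xi_{l+q+1}$. By \eqref{grid}, $\EE'N\ge la/2$ and
\[
\EE'N^2\le\Big(1+2la+2\sum_{k\ge1}\min\{1,m2^{-k}\}\Big)\EE'N\le4la\,\EE'N .
\]
So the conditional probability of $N>0$ is at least $(\EE'N)^2/\EE'N^2\ge1/8$. By stationarity, each block of $l+q$ consecutive times visits $A$ with probability at least $1/8$, conditionally on all later times. Therefore $h_n(\epsilon)\le(7/8)^{\lfloor n\epsilon/(3b)\rfloor}$, and Corollary \ref{rates} a) applies.
\end{proof}

\subsection{Feasibility from Restarts}

The minimizer of \eqref{En} need not be nearly feasible (Section \ref{infeasible}). It can be repaired with a number of independent runs that does not depend on $\epsilon$. Recall that any $N$ points in $\R^d$ have a \emph{centerpoint}: a point $o$ such that each closed half-space containing $o$ contains at least $N/D$ of them \cite{Mat}.

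\begin{proposition}\label{restart}
Let $x_n$ be a random point that lies in $E_n$ almost surely, and suppose that $h_n(\epsilon)<(2d)^{-Cd}$. Take $N\ge Cd^2(d+\log(1/\beta))$ independent copies of $x_n$. With probability at least $1-\beta$, each of their centerpoints $o$ satisfies $V(o)\le8(d+1)\epsilon$.
\end{proposition}

\begin{proof}
Put $\alpha=1/(8D)$. By the uniform deviation bound for VC classes \cite{Tal}, with probability at least $1-\beta$ the empirical measure of every half-space is within $4\alpha$ of its probability. In that case every closed half-space containing $o$ has probability at least $4\alpha$ under the law of $x_n$. Fix any point $o$ with this property, and suppose that $V(o)>\epsilon/\alpha$.

Choose $\delta>0$ such that $B=\{\xi:\dist(o,M(\xi))>2\delta\}$ has $\PP(B)>\epsilon/\alpha$. Choose a finite set $X$ and a random point $\bar x\in X$ with $|\bar x-x_n|\le\delta$ on an event $\Omega_0$ of probability at least $1-\alpha$. Define $Y(\xi)$ as in Lemma \ref{discrete}.

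For $\xi\in B$ there is a $1$-Lipschitz affine $\ell$ with $\ell\le-\delta$ on $M(\xi)$ and $\ell(o)>\delta$. Then $\ell\le0$ on $Y(\xi)$. Moreover $\ell(\bar x)>0$ on $\Omega_0\cap\{\ell(x_n)\ge\ell(o)\}$, an event of probability at least $3\alpha$. Keep one such $\ell_Y$ for each value $Y$, and let $\sigma$ be the law of $Y(\xi)$ given $B$.

By averaging, $X'=\{x\in X:\sigma(\ell_Y(x)>0)\ge2\alpha\}$ satisfies $\QQ(\Omega_0,\ \bar x\in X')\ge\alpha$. Lemma \ref{containers} gives $Z\subseteq X'$ with $\sigma(Y\cap Z=\emptyset)\ge\alpha$ and $\QQ(\Omega_0,\ \bar x\in Z)\ge(2d)^{-Cd}$. On the latter event the sampler misses the target $A_{Z+\delta\mathbb B}$, whose measure is at least $\alpha\PP(B)>\epsilon$. This contradicts the hypothesis on $h_n$.
\end{proof}

\section{Examples}\label{examples}

\subsection{Sharpness of the Shrinking Target Bound}

\emph{The missing probability is attained.} Given any sampler and any $A$ with $\PP(A)>\epsilon$, minimize $x\in\R$ subject to $x\ge\mathbf 1_A(\xi)$. The targets are $\emptyset$, $A$ and $\Xi$. We have $J(\epsilon)=1$, and $v_n<1$ exactly when $A$ is missed. Now let $\mathcal C\subseteq\mathcal A$ contain $\emptyset$ and $\Xi$, and define $h_n^{\mathcal C}$ as the supremum over $\mathcal C$ instead of over the targets. The supremum of $\QQ(v_n<J(\epsilon))$ over all problems in $\R^d$ with targets in $\mathcal C$ then lies between
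\[
h_n^{\mathcal C}(\epsilon)\qquad\text{and}\qquad e^{C\gamma^{-2}d\log^3(2d)}\,h_n^{\mathcal C}((1-\gamma)\epsilon).
\]

\emph{An exponential factor is needed.} Let the $\xi_k$ be independent standard Gaussian vectors, $M(\xi)=\xi^\perp$ and $g(x)=|x_1-1|$. Then $V=1$ off the origin, so $J(1/2)=1$. Almost surely $v_{d-1}=0$, while $h_{d-1}(1/4)\le(3/4)^{d-1}$. So the factor in \eqref{intro} for $\gamma=1/2$ is at least $(4/3)^{d-1}$.

\emph{The order $d/(\lambda\epsilon)$ is needed in Corollary \ref{markov}.} Let $\epsilon\le1/8$. In the last example, add to $\xi$ an independent mark that makes the constraint active with probability $2\epsilon$, and put $M(\xi)=\R^d$ otherwise. Consider the chain that redraws its state with probability $\lambda$ and otherwise stays put. It has spectral gap $\lambda$. For $n\le d/(8\lambda\epsilon)$, the expected number of distinct active constraints is at most $2\epsilon(1+\lambda n)\le d/2$. Hence $v_n=0<J(\epsilon)$ with probability at least $1/2$.

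\emph{Convexity is needed.} Let $\Xi=\{1,\dots,2n\}$ be uniform. Assign distinct reals $x_S$ to the $n$-element subsets $S\subseteq\Xi$, and put $M(\xi)=\{x_S:\xi\in S\}$. Then $d=1$, $V\ge1/2$ on $\R$, and $E_n$ is never empty. Yet $h_n(1/8)\le(7/8)^n$ for independent samples.

\subsection{Sharpness under Pairwise Independence}

\begin{proposition}
For all $d\ge2$, $n\ge1$ and $\epsilon\in(0,1/3]$, there are $M$, a compact convex $L$ on which $V>\epsilon$, and a stationary ergodic pairwise independent sampler such that
\[
\QQ(E_n\cap L\ne\emptyset)\ge c\min\{1,d^2/(n\epsilon)\}.
\]
\end{proposition}

\begin{proof}
Let $\xi$ consist of a uniform vector $z\in\{\pm1\}^d$ and an independent mark, present with probability $3\epsilon$. Put $M(\xi)=z^\perp$ if $\xi$ is marked, and $M(\xi)=\R^d$ otherwise. Let $L$ be the convex hull of the vectors $e_i-e_j$ with $i\le d/2<j$. There are $N\ge d^2/5$ of them. Since $0\notin L$, we have $V\ge3\epsilon/2$ on $L$.

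We build a block of $2n$ samples. Draw the marks independently, and let $K$ be their number. Take the least $r\ge0$ with $2^r\ge K$, and label the marked times by distinct elements of $\mathbb F_2^r$. Draw independent uniform affine maps $a_1,\dots,a_d:\mathbb F_2^r\to\mathbb F_2$. The marked time with label $t$ receives $z=((-1)^{a_i(t)})_{i\le d}$, and the unmarked times receive independent uniform vectors. Given the marks, any two of the vectors are independent and uniform. Concatenate independent blocks and shift by an independent uniform offset in $\{0,\dots,2n-1\}$. The resulting sampler is stationary, ergodic and pairwise independent.

With probability at least $1/4$, the times $1,\dots,n$ lie in one block and this block has $K\le12n\epsilon$. There are then $q=2^{r+1}\le48n\epsilon+2$ affine maps. Conditionally on the offset and the marks, the $N$ events $\{a_i=a_j\}$, $i\le d/2<j$, are pairwise independent and have probability $1/q$ each. By the second moment inequality, one of them occurs with probability at least $N/(N+q)$. In that case $e_i-e_j\in E_n\cap L$.
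\end{proof}

\subsection{Minimizers That Violate Almost Every Constraint}\label{infeasible}

\begin{proposition}\label{bad}
Let $\Xi=[0,1]$ with Lebesgue measure. Let $(\xi_k)$ be a stationary ergodic sampler such that the law of each pair $(\xi_i,\xi_k)$ is singular with respect to planar Lebesgue measure. There is a convex problem in $\R^2$, with linear objective and $C^\infty$ constraint functions, whose sampled minimizers $x_n$ are unique and almost surely satisfy $V(x_n)=1$ for all large $n$.
\end{proposition}

\begin{proof}
Almost surely $\eta_n:=\min_{k\le n}\xi_k$ is positive and decreases to $0$. For $j\ge0$, choose $N_j$ with $\QQ(\eta_{N_j}\ge2^{-j-1})\le2^{-j}$. By inner regularity there is a compact null set $\Gamma_j\subseteq[0,1]^2$ that contains all pairs $(\xi_i,\xi_k)$, $i,k\le N_j$, with probability at least $1-2^{-j}$. The set
\[
\Gamma=([0,1]\times\{0\})\cup\bigcup_{j\ge0}\Big(\Gamma_j\cap\big([0,1]\times[2^{-j-1},2^{-j}]\big)\Big)
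\]
is compact and null. Like every closed set, it is the zero set of a $C^\infty$ function $\chi(\xi,s)\ge0$. Scale $\chi$ so that $|\partial_s\chi|\le1$ and $|\partial_s^2\chi|\le1$ on $[0,1]\times[-1,1]$. Define
\[
g(s,y)=y-4s,\qquad M(\xi)=\{(s,y):-1\le s\le\xi,\ y\ge s^2+\chi(\xi,s)\}.
\]
These sets are closed and convex. The function $s^2+\max_{k\le n}\chi(\xi_k,s)-4s$ is strictly decreasing on $[-1,1]$, so $x_n$ is unique and has first coordinate $\eta_n$.

Choose $j$ with $\eta_n\in[2^{-j-1},2^{-j}]$. Since $j\to\infty$ with $n$, the Borel--Cantelli lemma shows that, for large $n$, we have $n<N_j$ and $(\xi_k,\eta_n)\in\Gamma$ for all $k\le n$. Thus $x_n=(\eta_n,\eta_n^2)$, and $x_n\in M(\xi)$ forces $(\xi,\eta_n)\in\Gamma$. By Fubini's theorem, the section of $\Gamma$ at each of the heights $\xi_1,\xi_2,\dots$ is almost surely null. Hence $V(x_n)=1$.
\end{proof}

The hypothesis holds for the orbits of every ergodic measure preserving transformation of $[0,1]$, because graphs are null sets. It also holds for the chain that redraws each binary digit independently with probability $\lambda\in(0,1)$. Indeed, two states $k$ steps apart agree in a fraction $(1+(1-\lambda)^k)/2\ne1/2$ of their digits. This chain has spectral gap $\lambda$, so Corollary \ref{markov} and Proposition \ref{bad} apply to it simultaneously.

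\section{Conclusion and Perspectives}\label{concl}

For convex robust problems in finite dimension, the worst-case rate of the ergodic approach is determined by the probability that an orbit misses a fixed set. Any shrinking target estimate that is uniform over the targets of a problem therefore gives a rate for its optimal values and minimizers. Near-feasibility of a single sampled minimizer is a stronger property, which can fail even under a spectral gap, and it is recovered from a bounded number of restarts.

Three questions remain. We do not know the exact order of the exponent in Theorem \ref{main}, which lies between $d$ and $d\log^3d$. We do not know whether the factor $d$ in the violation bound of Proposition \ref{restart} is necessary. Finally, the reduction fails for arbitrary closed constraints, and it would be useful to identify the nonconvex classes for which it holds.

\end{document}
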